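\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\CB}{\mathcal{C}_B}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Error Bound for Learning\\ Causal Models by Importance Weighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of \citet{Kato2022}, which bounds the projected mean squared error of an importance-weighted instrumental variable estimator. The original proof combines localized rates for a density ratio estimator with limit theorems and concentration inequalities for U-processes. We give a short proof that treats the estimator as least squares with a perturbed matrix. The error of the density ratio then enters the bound squared, so a crude estimate of that error is enough. The only results we quote are the inequalities of McDiarmid and Hoeffding. The bound we obtain is nonasymptotic, uses fewer assumptions, and implies the original one, whose term $n^{-1/(2+\gamma)}$ turns out to be unnecessary.
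\end{abstract}

\section{Introduction}
Suppose that we want to know how much an extra year of schooling raises earnings. Ability affects both quantities and is not recorded, so a regression of earnings on schooling mixes the causal effect with the effect of ability. An instrumental variable (IV), such as the distance to the nearest college, can separate the two: if it is valid, the residual of the causal model has mean zero given the IV. Recovering a nonparametric function from this conditional moment restriction is the nonparametric IV (NPIV) problem \citep{Newey2003,Ai2003}.

\citet{Kato2022} approach NPIV in two stages. They first fit a conditional density ratio, and then use it as an importance weight that turns conditional moments into sample averages. Their main theorem bounds the projected mean squared error (MSE) of the resulting estimator. The analysis is delicate because both stages use the same sample, and because the noise is no longer centered once it is multiplied by an estimated weight.

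In this paper, we deal with both difficulties before any probability is used. The weights form an $n\times n$ matrix. The first-stage objective controls the error of this matrix in Frobenius norm, and the second-stage objective is the squared norm of the matrix applied to the residuals. The triangle inequality therefore lets us replace the estimated weights by the true ones, for every sample.

We make three contributions: (i) we prove the theorem of \citet{Kato2022} without localization, U-process theory, or any of their lemmas; (ii) we remove the slowest term from their bound; (iii) we remove several of their assumptions.

\section{Setup and notation}
We observe i.i.d.\ copies $S_i=(W_i,Z_i)$, $i=1,\dots,n$, of $S=(W,Z)$. Here $W=(Y,X)$ consists of a real outcome and an explanatory variable, and $Z$ is the IV. The structural function $f^*$ satisfies
\[
Y_i=f^*(X_i)+\eps_i,\qquad \E[\eps_i\mid Z_i]=0 .
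\]
In particular, $\eps_i$ is a function of $W_i$. Let $P$ and $Q$ be the laws of $W$ and $Z$. We write $s=(w,z)$ and $w=(y,x)$ for generic points. The projected MSE \citep{Dikkala2020} of a function $f$ is
\[
\cL(f)=\E\Big[\big(\E[f^*(X)-f(X)\mid Z]\big)^2\Big].
\]
This is the quantity written $\cL(f,r^*)$ by \citet{Kato2022}.

For a function class $\cG$, let $\cN(u,\cG)$ be the least number of closed balls of radius $u$ in the supremum norm $\|\cdot\|_\infty$ that cover $\cG$, and put
\[
\CB(\cG)=\int_0^B\sqrt{\log\cN(u,\cG)}\,\mathrm{d}u .
\]
Our proof works whether or not the centers must lie in $\cG$. For $v\in\mathbb{R}^n$, we set $\|v\|_n^2=n^{-1}\sum_i v_i^2$. The Frobenius norm of a matrix is $\|\cdot\|_{\mathrm F}$, and the sub-Gaussian norm of a random variable is $\|\eta\|_{\psi_2}=\inf\{K>0:\E\exp(\eta^2/K^2)\le2\}$. All functions are measurable.

\section{Preliminaries and literature review}
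We recall the estimator, the theorem to be proved, and the ideas that we borrow.

\subsection{NPIV by importance weighting}
\begin{assumption}\label{asm:ratio}
The law of $(W,Z)$ has a density $r^*(w|z)$ with respect to $P\times Q$.
\end{assumption}
In terms of probability densities, $r^*(w|z)=p(w,z)/(p(w)p(z))$. For every $P$-integrable $g$,
\begin{equation}\label{eq:iw}
\int g(w)\,r^*(w|z)\,\mathrm{d}P(w)=\E[g(W)\mid Z=z]\qquad\text{for $Q$-almost every $z$}.
\end{equation}
Given hypothesis classes $\cR$ and $\cF$, \citet{Kato2022} take $\hat r$ to minimize $J_n$ over $\cR$, and then $\hat f$ to minimize $M_n$ over $\cF$, where
\begin{align*}
J_n(r)&=-\frac1n\sum_{i=1}^n r(W_i|Z_i)+\frac{1}{2n^2}\sum_{i,j=1}^n r(W_i|Z_j)^2,\\
M_n(f)&=\frac1n\sum_{j=1}^n\Big(\frac1n\sum_{i=1}^n\big(Y_i-f(X_i)\big)\,\hat r(W_i|Z_j)\Big)^2 .
\end{align*}
The first objective adapts the least-squares method of \citet{Kanamori2009}. We study exactly these estimators, with no sample splitting. If the minimizers are not unique, our bounds hold for all choices simultaneously.

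\subsection{The error bound and its original proof}\label{sec:original}
Theorem~1 of \citet{Kato2022} states that for each $\delta\in(0,1)$ there is a constant $c$ such that, with probability at least $1-\delta$, for any $\gamma\in(0,1)$,
\begin{equation}\label{eq:original}
\cL(\hat f)\le c\,\frac{\CB(\cF)+\CB(\cR)}{\sqrt n}
+\mathcal{O}_p\Big(\max\Big\{\sqrt{\frac{\log(1/\delta)}{n}},\ \frac{1}{n^{1/(2+\gamma)}}\Big\}\Big).
\end{equation}
Its hypotheses include Assumptions~\ref{asm:ratio}--\ref{asm:class} of the present paper. They also require Vapnik--Chervonenkis (VC) classes, compactly supported $X$ and $Z$ with densities bounded away from zero, and a polynomial entropy bound on a sequence of subclasses of $\cR$.

In the original proof, the $L^2$ error of $\hat r$ enters the final bound to the first power, so a fast rate is needed for it. That rate comes from a localized empirical process bound \citep[Lemma~5.14]{Geer2000} and its analogue for double sums \citep{Suzuki2008}. The loss is rewritten through U-statistics, using the Glivenko--Cantelli theorem and a limit theorem of \citet{Arcones1993}. The second stage is then treated with the U-process inequality of \citet{Arcones1995} and a chaining bound. We know of no other proof of \eqref{eq:original}.

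\subsection{Related arguments in the literature}
\paragraph{Estimated operators in NPIV.}
\citet{Fonseca2024} use an estimated density ratio within a stochastic gradient method, and \citet{Li2024} analyze a regularized estimator built on an estimated conditional density. Both concern estimators other than $\hat f$. The viewpoint closest to ours is that of \citet{Meunier2025}, who identify the population least-squares loss for a low-rank density ratio with a Hilbert--Schmidt distance between operators. Identity \eqref{eq:expand} below is a sample counterpart of that observation.

\paragraph{Basic inequalities and uniform deviations.}
Comparing an empirical minimizer with the true function is standard for least squares \citep{Geer2000} and for minimum distance estimators \citep{Chen2012}. Our Lemma~\ref{lem:uniform} is the chaining argument of \citet{Dudley1967} applied to V-statistics. Bounded differences and uniform bounds for such statistics also appear in \citet{Maurer2019}. We claim no novelty for these tools. Our contribution is the reduction in the next section, which makes them sufficient for \eqref{eq:original}.

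\section{Proposed argument: NPIV as perturbed least squares}\label{sec:reduction}
Everything in this section is deterministic and uses only $r^*\in\cR$ and $f^*\in\cF$. Let $A$ and $\hat A$ be the $n\times n$ matrices with entries
\[
A_{ji}=\frac{r^*(W_i|Z_j)}{n},\qquad \hat A_{ji}=\frac{\hat r(W_i|Z_j)}{n},
\qquad\text{and let}\quad D=\|\hat A-A\|_{\mathrm F}.
\]
Thus $D^2$ is the MSE of $\hat r$ over the $n^2$ pairs $(W_i,Z_j)$.

\subsection{Conditional density ratio estimation}
Put $h=\hat r-r^*$. Since $\hat r^2-r^{*2}=h^2+2r^*h$ and $\hat r$ minimizes $J_n$,
\begin{equation}\label{eq:expand}
0\ge J_n(\hat r)-J_n(r^*)
=\frac{D^2}{2}+\frac1{n^2}\sum_{i,j=1}^n\Big\{(r^*h)(W_i|Z_j)-h(W_i|Z_i)\Big\}.
\end{equation}

\subsection{NPIV regression by importance weighting}
Put $\eps=(\eps_i)_{i\le n}$ and $\xi_f=(f^*(X_i)-f(X_i))_{i\le n}$. Then $M_n(f)=\|\hat A(\eps+\xi_f)\|_n^2$, and we define the sample version of $\cL(f)$ by
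\[
\cL_n(f)=\|A\xi_f\|_n^2 .
\]
Because $M_n(\hat f)\le M_n(f^*)=\|\hat A\eps\|_n^2$, the triangle inequality gives
\[
\|\hat A\xi_{\hat f}\|_n\le\|\hat A(\eps+\xi_{\hat f})\|_n+\|\hat A\eps\|_n\le2\|\hat A\eps\|_n .
\]
By the Cauchy--Schwarz inequality, $\|(\hat A-A)v\|_n\le D\|v\|_n$ for every $v$. Replacing $\hat A$ by $A$ at both ends of the last display therefore yields
\begin{equation}\label{eq:key}
\sqrt{\cL_n(\hat f)}\le 2\|A\eps\|_n+D\big(2\|\eps\|_n+\|\xi_{\hat f}\|_n\big).
\end{equation}

\paragraph{Advantages of this reduction.}
Inequality \eqref{eq:key} saves work in three ways: (i) after squaring it involves $D^2$, for which the unlocalized rate $n^{-1/2}$ suffices; (ii) it holds for every sample, so the dependence between the stages plays no role; (iii) the noise is multiplied only by the true weights, so we never take a supremum of an unbounded process.

\section{Estimation error analysis}\label{sec:analysis}
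We now bound the right-hand side of \eqref{eq:key} under the following conditions.
\begin{assumption}\label{asm:noise}
The noise is sub-Gaussian: $\E\exp(\eps_i^2/\sigma^2)\le2$ for some $\sigma>0$.
\end{assumption}
\begin{assumption}\label{asm:class}
We have $r^*\in\cR$ and $f^*\in\cF$, and $\|g\|_\infty\le B$ for every $g$ in $\cR$ or $\cF$.
\end{assumption}
We may suppose that $\CB(\cF)$ and $\CB(\cR)$ are finite, since otherwise the theorem below and \eqref{eq:original} are trivial. The notation $a\lesssim b$ means that $a\le cb$ for a constant $c$ depending only on $B$ and $\sigma$.

\subsection{Empirical MSE of the conditional density ratio}
The last term of \eqref{eq:expand} is a V-statistic whose kernel has mean zero for each fixed $h$. This gives the following bound, proved in Appendix~\ref{app:ratio}.
\begin{lemma}[Empirical MSE of $\hat r$]\label{lem:ratio}
Under Assumptions~\ref{asm:ratio} and~\ref{asm:class}, for each $t\ge1$, with probability at least $1-e^{-t}$,
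\[
D^2\lesssim\frac{\CB(\cR)+\sqrt t}{\sqrt n}.
\]
\end{lemma}

\subsection{Projected MSE of the structural function}
The two noise terms in \eqref{eq:key} involve neither estimator. They are bounded in Appendix~\ref{app:noise}.
\begin{lemma}[Noise terms]\label{lem:noise}
Under Assumptions~\ref{asm:ratio}--\ref{asm:class}, for each $t\in[1,n]$, with probability at least $1-2e^{-t}$,
\[
\|\eps\|_n\le2\sigma\qquad\text{and}\qquad\|A\eps\|_n^2\lesssim t/n .
\]
\end{lemma}
Inserting both lemmas into \eqref{eq:key} and passing from $\cL_n$ to $\cL$ gives the main result, proved in Appendix~\ref{app:main}.
\begin{theorem}\label{thm:main}
Under Assumptions~\ref{asm:ratio}--\ref{asm:class}, there is a constant $c$, depending only on $B$ and $\sigma$, such that for every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\cL(\hat f)\le c\,\frac{\CB(\cF)+\CB(\cR)+\sqrt{\log(4/\delta)}}{\sqrt n}.
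\]
\end{theorem}
Theorem~\ref{thm:main} implies \eqref{eq:original} for all $\gamma>0$ at once, with a deterministic constant in place of $\mathcal{O}_p$, because
\[
\sqrt{\frac{\log(4/\delta)}{n}}\le\sqrt{\frac{\log(1/\delta)}{n}}+\frac2{\sqrt n}
\le3\max\Big\{\sqrt{\frac{\log(1/\delta)}{n}},\ \frac1{n^{1/(2+\gamma)}}\Big\}.
\]
It also gives the rate $n^{-1/2}$ for fixed classes of finite complexity. \citet{Kato2022} state this rate in the discussion of their theorem, although \eqref{eq:original} itself gives only $n^{-1/(2+\gamma)}$. None of the additional hypotheses listed in Section~\ref{sec:original} is used.

\subsection{From projected MSE to MSE}
The passage to the MSE is the usual one \citep{Chen2012,Dikkala2020,Kato2022}. Suppose that $\cF$ has a finite measure of ill-posedness $\tau$, so that $\E[(f(X)-f^*(X))^2]\le\tau^2\cL(f)$ for all $f\in\cF$. Then the MSE of $\hat f$ satisfies the bound of Theorem~\ref{thm:main} multiplied by $\tau^2$.

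\section{Conclusion}
The error bound for importance-weighted NPIV follows from the two deterministic inequalities \eqref{eq:expand} and \eqref{eq:key}, one deviation lemma used twice, and a bound for sub-Gaussian sums. The argument applies to the original estimator and gives a stronger conclusion under weaker assumptions.

\appendix

\section{Proofs in Section~\ref{sec:analysis}}

\subsection{Mathematical tools}
We quote two textbook inequalities, neither of which involves a function class.

\begin{proposition}[Bounded differences; \citealp{McDiarmid1989}]\label{prop:mcd}
Let $\Phi$ be a function of $n$ independent random variables that changes by at most $b$ when any one of them is changed. Then $\Prob\big(\E\Phi-\Phi>b\sqrt{nu/2}\big)\le e^{-u}$ for all $u>0$.
\end{proposition}

\begin{proposition}[Hoeffding's inequality; \citealp{Vershynin2018}, Proposition~2.6.1]\label{prop:hoeff}
If $\eta_1,\dots,\eta_m$ are independent, centered and sub-Gaussian, then $\|\sum_i\eta_i\|_{\psi_2}\le C_0\big(\sum_i\|\eta_i\|_{\psi_2}^2\big)^{1/2}$, where $C_0$ is an absolute constant.
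\end{proposition}

For a bounded kernel $k(s,s',s'')$, not necessarily symmetric, and independent copies $S,S',S''$, define
\[
Vk=\E\,k(S,S',S''),\qquad V_nk=\frac1{n^3}\sum_{i,j,m=1}^nk(S_i,S_j,S_m).
\]

\begin{lemma}[Uniform deviation]\label{lem:uniform}
Let $\cG$ be a class of functions bounded by $B$ with $\CB(\cG)<\infty$. Let $(k_g)_{g\in\cG}$ be kernels such that $k_{g^*}=0$ for some $g^*\in\cG$ and $\|k_g-k_{g'}\|_\infty\le\Lambda\|g-g'\|_\infty$ for all $g,g'\in\cG$. For each $t\ge1$, with probability at least $1-e^{-t}$,
\[
(V-V_n)k_g\le200\,\Lambda\,\frac{\CB(\cG)+B\sqrt t}{\sqrt n}\qquad\text{for all }g\in\cG .
\]
\end{lemma}

\begin{proof}
Fix a bounded kernel $k$. At most $3n^2$ of the $n^3$ index triples have a repeated entry, so $|Vk-\E V_nk|\le6\|k\|_\infty/n$. At most $3n^2$ triples contain a given index, so Proposition~\ref{prop:mcd} applies to $V_nk$ with $b=6\|k\|_\infty/n$. Since $6+\sqrt{18}<11$,
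\begin{equation}\label{eq:single}
\Prob\Big((V-V_n)k>11\|k\|_\infty\sqrt{u/n}\Big)\le e^{-u}\qquad(u\ge1).
\end{equation}

Let $N_\ell=\cN(2^{-\ell}B,\cG)$ and $\cG_0=\{g^*\}$. For $\ell\ge1$, form $\cG_\ell$ by picking one member of $\cG$ from each ball of a minimal cover of radius $2^{-\ell}B$. For every $\ell\ge0$ we then have $|\cG_\ell|\le N_\ell$, and each $g\in\cG$ lies within $2^{1-\ell}B$ of some $g_\ell\in\cG_\ell$.

For each $\ell\ge1$, apply \eqref{eq:single} with $u_\ell=2\log N_\ell+\ell+t$ to the at most $N_\ell^2$ kernels $k_a-k_{a'}$ with $a\in\cG_\ell$ and $a'\in\cG_{\ell-1}$. The total failure probability is at most $\sum_{\ell\ge1}e^{-\ell-t}\le e^{-t}$. Suppose that none of these bounds fails, and let $g\in\cG$. We have $k_{g_0}=0$, $k_{g_\ell}\to k_g$ uniformly, and $\|g_\ell-g_{\ell-1}\|_\infty\le6\cdot2^{-\ell}B$. Hence
\[
(V-V_n)k_g=\sum_{\ell\ge1}(V-V_n)(k_{g_\ell}-k_{g_{\ell-1}})
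\le\frac{66\Lambda}{\sqrt n}\sum_{\ell\ge1}2^{-\ell}B\Big(\sqrt{2\log N_\ell}+\sqrt\ell+\sqrt t\Big).
\]
Since $\cN(u,\cG)\ge N_\ell$ for $u\in[2^{-\ell-1}B,2^{-\ell}B]$, we have $\sum_{\ell\ge1}2^{-\ell}B\sqrt{\log N_\ell}\le2\CB(\cG)$. Also $\sum_{\ell\ge1}2^{-\ell}\sqrt\ell\le2\le2\sqrt t$. The last sum in the display is therefore at most $3(\CB(\cG)+B\sqrt t)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ratio}: error of the conditional density ratio}\label{app:ratio}
For $r\in\cR$, put $h_r=r-r^*$ and
\[
k_r(s,s',s'')=(r^*h_r)(w|z')-h_r(w|z).
\]
The pair $(W,Z')$ has law $P\times Q$, so $Vk_r=0$ by Assumption~\ref{asm:ratio}. Thus \eqref{eq:expand} says that
\[
D^2\le-2V_nk_{\hat r}=2(V-V_n)k_{\hat r}.
\]
We have $k_{r^*}=0$ and $\|k_r-k_{r'}\|_\infty\le(B+1)\|r-r'\|_\infty$, so Lemma~\ref{lem:uniform} with $\cG=\cR$ gives the claim. \qed

\subsection{Proof of Lemma~\ref{lem:noise}: noise terms}\label{app:noise}
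By independence, $\E\exp(n\|\eps\|_n^2/\sigma^2)\le2^n$. Markov's inequality gives
\[
\Prob(\|\eps\|_n>2\sigma)\le2^ne^{-4n}\le e^{-n}\le e^{-t}.
\]
For the second bound, fix $j$ and write
\[
n(A\eps)_j=\eps_j\,r^*(W_j|Z_j)+\sum_{i\ne j}\eps_i\,r^*(W_i|Z_j).
\]
The first term has sub-Gaussian norm at most $B\sigma$. Conditionally on $Z_j$, the terms of the sum are independent, have sub-Gaussian norm at most $B\sigma$, and by \eqref{eq:iw} have mean $\E[\eps_j\mid Z_j]=0$. By Proposition~\ref{prop:hoeff}, the sum has sub-Gaussian norm at most $C_0B\sigma\sqrt n$ conditionally on $Z_j$, and hence also unconditionally. Thus $\|(A\eps)_j\|_{\psi_2}\le\kappa:=(C_0+1)B\sigma/\sqrt n$. By convexity of the exponential,
\[
\E\exp\big(\|A\eps\|_n^2/\kappa^2\big)\le\frac1n\sum_{j=1}^n\E\exp\big((A\eps)_j^2/\kappa^2\big)\le2 .
\]
Markov's inequality now gives $\Prob(\|A\eps\|_n^2>2\kappa^2t)\le2e^{-2t}\le e^{-t}$. \qed

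\subsection{Proof of Theorem~\ref{thm:main}: estimation error bound}\label{app:main}
Put $t=\log(4/\delta)>1$. If $t>n$, the claim follows from $\cL(\hat f)\le4B^2\le4B^2\sqrt{t/n}$. So let $t\le n$.

\paragraph{Step (i): Bound of $\cL_n(\hat f)$.}
Square \eqref{eq:key} and use $\|\xi_{\hat f}\|_n\le2B$. By Lemmas~\ref{lem:ratio} and~\ref{lem:noise}, with probability at least $1-3e^{-t}$,
\[
\cL_n(\hat f)\le8\|A\eps\|_n^2+8(2\sigma+B)^2D^2\lesssim\frac tn+\frac{\CB(\cR)+\sqrt t}{\sqrt n}.
\]

\paragraph{Step (ii): Bound of $\cL(\hat f)-\cL_n(\hat f)$.}
For $f\in\cF$, put
\[
k_f(s,s',s'')=(f^*-f)(x)\,r^*(w|z'')\cdot(f^*-f)(x')\,r^*(w'|z'').
\]
Expanding the square in the definition of $\cL_n$ gives $V_nk_f=\cL_n(f)$. Integrating out $w$ and $w'$ by \eqref{eq:iw} gives $Vk_f=\cL(f)$. Moreover, $k_{f^*}=0$ and $\|k_f-k_{f'}\|_\infty\le4B^3\|f-f'\|_\infty$. By Lemma~\ref{lem:uniform} with $\cG=\cF$, with probability at least $1-e^{-t}$,
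\[
\cL(\hat f)-\cL_n(\hat f)\lesssim\frac{\CB(\cF)+\sqrt t}{\sqrt n}.
\]

\paragraph{Step (iii): Conclusion.}
The two bounds hold together with probability at least $1-4e^{-t}=1-\delta$. Adding them and using $t/n\le\sqrt{t/n}$ proves the theorem. \qed

\end{document}
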